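\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\begin{document}
\title{An Isoperimetric Criterion for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which sets of observed entries allow nuclear norm minimization to complete a low-rank matrix? Bhojanapalli and Jain proposed that the answer is the spectral gap of the sampling graph, and supported this with experiments on Gaussian low-rank matrices. We answer the question for such matrices, for every sampling set, up to a polylogarithmic factor in the rank. Recovery at rank $r$ succeeds if and only if the graph contains a fractional $r$-regular spanning subgraph in which every set of $s$ vertices, $r\le s\le n$, has boundary at least of order $r^{3/2}\sqrt s$. This is the isoperimetric inequality of the plane, and it allows the spectral gap to be polynomially small. In the two-community block model, the critical sampling rate between communities is $(r/n)^{3/2}$, however densely the communities themselves are sampled. For local sampling on a lattice, about $r$ entries per row suffice in every dimension $D\ge2$, while a band needs about $\sqrt{rn}$.
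\end{abstract}

\section{Introduction}
This paper concerns exact completion of a rank-$r$ matrix $M\in\R^{n\times n}$ from its entries in a fixed set $\Omega$. The standard method returns the completion of least nuclear norm \cite{CR}. Its behavior is well understood when $\Omega$ is uniformly random. In applications, however, observations are often clustered or local, and one needs to know whether a given $\Omega$ will do.

Bhojanapalli and Jain \cite{BJ} viewed $\Omega$ as a bipartite graph and argued that its spectral gap is the quantity that governs recovery. Their exact recovery statement is for expanders of degree of order $r^2$, under a strong incoherence assumption. For other graphs their evidence is experimental. They sampled products of Gaussian factors along a stochastic block model, and saw a transition in the spectral gap that depended little on the number of samples.

We determine the governing quantity for this distribution of matrices. To each $\Omega$ we attach a number $R(\Omega)$, defined by linear inequalities on edge weights. Nuclear norm minimization succeeds with high probability if $r\le R(\Omega)/\mathrm{polylog}\,n$ (Theorem~\ref{thm:main}). It fails with high probability if $r\ge(1+R(\Omega))\,\mathrm{polylog}\,n$ (Theorem~\ref{thm:conv}). Neither statement assumes anything about $\Omega$ or about the singular values of $M$.

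The criterion is much weaker than expansion. A set of $s$ vertices needs a boundary that grows like $\sqrt s$, where an expander provides one that grows like $s$. This has two consequences. First, the transition in the block model is located by the number of entries between the communities, and a pattern with a larger gap can fail where one with a smaller gap succeeds. Second, local sampling has a critical dimension, which is two.

The main difficulty is to construct a dual certificate on a graph whose gap can be as small as about $r/n$. Random fluctuations of the singular vectors must then be carried over long distances, and errors must be small relative to the graph Laplacian. We carry the symmetric part of the fluctuations by oblivious routing and the remainder by electrical flows. The converse rests on a version of Hall's marriage condition for subspaces.

{\bf Notation}: $|x|$ is the Euclidean norm, $\|X\|$ the spectral norm and $\|X\|_*$ the nuclear norm. The letters $i$ and $j$ denote a row and a column, and $u,v$ denote vertices of either kind. $C$ and $c$ are positive absolute constants that may change between lines, and $\asymp$ is equality up to such constants.

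{\bf Paper Organization}: Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} defines $R(\Omega)$. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. Sections~\ref{sec:proof} and~\ref{sec:conv} prove the two theorems. The remaining proofs are in the appendix.

\section{Related work}\label{sec:related}
{\bf Uniform sampling}: Cand\`es and Recht \cite{CR} introduced both the incoherence condition and the random orthogonal model used here. The sample complexity was reduced in \cite{CT,Gross,DC}, and the optimal order $\mu rn\log n$ for $\mu$-incoherent matrices was recently obtained in \cite{Hariri,Yan}. These analyses use the randomness of $\Omega$. On uniformly random patterns they are sharper than ours by logarithmic factors.

{\bf Deterministic sampling}: Heiman, Schechtman and Shraibman \cite{HSS} gave approximate recovery bounds on expanders. Burnwal and Vidyasagar \cite{BV} found a gap in the proof of the exact recovery theorem of \cite{BJ} and gave a different spectral condition. They also observed numerically that degree about $3r$ suffices for random matrices on Ramanujan graphs. Lee, Mazumder, Song and Honorio \cite{LMSH} gave sufficient conditions for graphs that need not be regular. Chatterjee \cite{Chat} characterized the sequences of dense patterns that permit approximate recovery. We know of no earlier condition that is necessary and sufficient, even up to logarithms, for exact recovery by the nuclear norm on arbitrary patterns. Whether $\Omega$ determines $M$ at all is a different question \cite{SC,KTT}, and Corollary~\ref{cor:lattice} shows that it has a different answer.

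{\bf Methods}: The comparison of a boundary with the square root of a volume is the argument of Imry and Ma \cite{IM}. It also makes dimension two critical for random matchings \cite{AKT,LS}. We treat the certificate as a positive semidefinite stress, as in rigidity theory \cite{Con,SC}. Our iteration adapts the golfing scheme of Gross \cite{Gross}, with fresh vertices in place of fresh samples. We use R\"acke's routing theorem \cite{Racke}, iterated Khintchine inequalities \cite{HP}, and a discrete form of the div-curl cancellation \cite{CLMS}. The converse combines duality with metric embedding, following \cite{LLR}. Optimizing expansion over reweightings of a graph is studied in \cite{LTW}.

\section{Problem Definition \& Assumptions}\label{sec:def}
Let $n\ge3$ and $\Omega\subset[n]\times[n]$. Let $M=U\Sigma V^T$ be the SVD of a matrix of rank $r\ge1$. We study the program
\begin{equation}\label{eq:nnm}
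\min\ \|X\|_*\qquad\text{s.t. } X_{ij}=M_{ij}\ \text{ for all }(i,j)\in\Omega .
\end{equation}

{\bf Assumption on $M$}: $U$ and $V$ are independent and uniformly distributed among $n\times r$ matrices with orthonormal columns. The positive singular values are arbitrary. This covers the product of two independent Gaussian factors used in the experiments of \cite{BJ}. Some exceptional matrices must be allowed, since no fixed sparse pattern determines every incoherent matrix of rank two \cite[Claim 5.2]{BJ}.

{\bf Conditions on $\Omega$}: Regard $\Omega$ as a bipartite graph on $2n$ vertices. For edge weights $W\ge0$ and a vertex set $S$, let $W(\partial S)$ be the weight of the edges with exactly one end in $S$. For $\rho>0$ put $h_\rho(s)=\min\{s,\sqrt{\rho s}\}$, and consider the following conditions.
\begin{itemize}
\item {\bf G1}\quad $W$ is doubly stochastic and supported on $\Omega$.
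\item {\bf G2}\quad $W_{ij}\le1/\rho$ for all $i,j$.
\item {\bf G3}\quad $W(\partial S)\ge\frac12h_\rho(|S|)$ whenever $|S|\le n$.
\end{itemize}

\begin{definition}[Isoperimetric rank]
$R(\Omega)$ is the supremum of the $\rho$ for which some $W$ satisfies G1--G3. It is zero if there is no such $\rho$.
\end{definition}

G1 and G2 say that $\rho W$ is a fractional $\rho$-regular spanning subgraph, so $\rho\le n$. They imply G3 for $|S|\le\rho$, because the weight inside $S$ is at most $|S|^2/(4\rho)$. It follows that the constant in G3 is unimportant. For $0<\eps\le\frac12$,
\begin{equation}\label{eq:rescale}
\text{G1, G2 and }W(\partial S)\ge\eps h_\rho(|S|)\text{ for all }|S|\le n\quad\Longrightarrow\quad R(\Omega)\ge4\eps^2\rho .
\end{equation}

\section{Main Results}\label{sec:results}
\subsection{Arbitrary patterns}
\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every $\Omega$ and every $r\le R(\Omega)/(\log n)^{C_0}$, the matrix $M$ is the unique optimum of \eqref{eq:nnm} with probability at least $1-1/n$.
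\end{theorem}

\begin{theorem}\label{thm:conv}
There is an absolute constant $C_1$ such that, for every $\Omega$ and every $r\ge C_1\max\{\log n,\ R(\Omega)\log^8n\}$, the matrix $M$ is not an optimum of \eqref{eq:nnm} with probability at least $1-1/n$.
\end{theorem}

\subsection{Block models and lattices}
In the block model of \cite{BJ}, the rows and the columns are each split into two equal communities. Entries are observed independently, with probability $p$ within a community and $q$ across. By relabeling we may take $q\le p$.

\begin{corollary}\label{cor:sbm}
If $n\min\{p,q^{2/3}\}\ge C\log n$, then $R(\Omega)\asymp n\min\{p,q^{2/3}\}$ with probability $1-O(1/n)$. Hence, when $r$ and $pn/r$ exceed a suitable power of $\log n$, the threshold for recovery is $q=(r/n)^{3/2}$ up to a polylogarithmic factor.
\end{corollary}

Next, index both rows and columns by the torus $\mathbb Z_L^D$, so that $n=L^D$. Observe $(i,j)$ when the $\ell_\infty$ distance between $i$ and $j$ is at most $w$, where $1\le w<L/2$. The degree is $d=(2w+1)^D$.

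\begin{corollary}\label{cor:lattice}
With constants depending on $D$, we have $R(\Omega)\asymp d^2/n$ if $D=1$ and $R(\Omega)\asymp d$ if $D\ge2$.
\end{corollary}

Thus local sampling in the plane is as good as uniform sampling, up to logarithms, although its relative spectral gap is of order $d/n$. A band needs width about $\sqrt{rn}$. This is a limitation of \eqref{eq:nnm}: a band with $w=r$ already determines a generic rank-$r$ matrix, one contiguous $(r+1)\times(r+1)$ minor at a time.

\section{Discussion}\label{sec:disc}
The exponents in G3 have a simple heuristic explanation. Scale the rows of $U$ and $V$ to have covariance $I$. On a set of $s$ rows and $s$ columns, the two Gram matrices differ by about $\sqrt{rs}$ in spectral norm. If the set were isolated from the rest, we could rescale the two factors on it in opposite ways. This would preserve every observed entry and lower the nuclear norm. To prevent it, a dual certificate must carry the difference across the boundary. It can carry about $1$ through a vertex and about $1/r$ through an edge, which gives G1--G3.

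The spectral gap provides a lower bound on $R(\Omega)$. If $\Omega$ is $d$-regular with relative gap $g=1-\sigma_2/d$, then uniform weights satisfy $W(\partial S)\ge g|S|/2$, so $R(\Omega)\ge g^2d$. In particular, degree $r\,\mathrm{polylog}\,n$ suffices on every Ramanujan graph.

The gap does not determine the outcome, however. In the block model, the expected biadjacency matrix has relative gap $2q/(p+q)$. Take $r=n^{1/3}$. The pair $(p,q)=(\frac12,n^{-0.9})$ has gap of order $n^{-0.9}$ and succeeds. The pair $(n^{-0.5},n^{-1.1})$ has the larger gap $n^{-0.6}$ and many more than $r$ entries per row, yet it fails.

One attraction of the spectral gap is that it can be computed. This advantage is retained.

\begin{claim}\label{cl:compute}
The number $1+R(\Omega)$ can be approximated within a factor $O(\log^2n)$ in polynomial time.
\end{claim}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
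We construct a matrix supported on $\Omega$ that maps $V$ to $U$ and whose other singular values are less than one. There are two steps: a) solve the linear equations with a controlled correction, and b) bound the spectrum of the result.

Fix $W$ satisfying G1--G3 with $\rho\ge R(\Omega)/2$, and discard the edges of weight zero. Put $h=h_\rho$ and $\theta=\sqrt{r/\rho}$. Matrices on $\Omega$, including $W$, are regarded as symmetric $2n\times2n$ matrices indexed by the vertices.

We write $x\lesssim y$ for $x\le C(\log n)^Cy$, where $C$ does not depend on $C_0$. By taking $C_0$ large we may assume that $n$ is large and that every quantity $\lesssim\theta$ below is at most $1/\log n$. Unless stated otherwise, each random estimate fails with probability at most $n^{-100}$. Fewer than $n^{20}$ of them are used, so we state them without further qualification.

{\bf Smooth functions}: Orient the edges from rows to columns. Let $\nabla f(ij)=f_i-f_j$ and $\En(f)=\sum_eW_e|\nabla f(e)|^2$. A function on the vertices is \emph{smooth} if it lies in the span of the eigenvectors of $W$ with eigenvalue at least $\gamma=(\log n)^{-4}$. An $\R^r$-valued function is smooth if its coordinates are.

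\begin{lemma}\label{lem:green}
A smooth function $\phi$ of mean zero satisfies $\max_v|\phi_v|^2\lesssim\En(\phi)/\rho$.
\end{lemma}

Choose an $\En$-orthonormal basis of the real smooth functions of mean zero. Let $\omega_v$ be the vector of their values at $v$. Then
\begin{equation}\label{eq:omega}
|\omega_v|^2\lesssim1/\rho,\qquad\sum_eW_e\nabla\omega(e)\nabla\omega(e)^T=I .
\end{equation}
Every smooth $\R^r$-valued $\phi$ of mean zero has the form $\phi_v=(\omega_v^T\otimes I)x$ with $|x|^2=\En(\phi)$.

{\bf Batches}: Let $T=\lceil\log n\rceil$ and $k=T+3$. For a vertex set $\cV$, let $\nu_u=\sum_{v\in\cV}W_{uv}$, and let $P_{uv}=W_{uv}/\nu_u$ for $v\in\cV$. Let $\En_\cV$ be the energy on the edges inside $\cV$. Extend a function $f$ on $\cV$ to all vertices by setting $\hat f=Pf$ outside $\cV$.

\begin{lemma}\label{lem:batch}
The vertices can be partitioned into $k$ batches as follows. Each batch $\cV$ has between $n/(2k)$ and $2n/k$ vertices on each side, and $1/(2k)\le\nu_u\le2/k$ for all $u$. Moreover,
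\begin{itemize}
\item[(a)] $\En(\hat f)\lesssim\En_\cV(f)$ and $|(Pf)_u-(Pf)_{u'}|^2\lesssim\En_\cV(f)/\rho$ for all $f,u,u'$;
\item[(b)] $\En_\cV(1_S)\gtrsim h(|S|)$ for all $S\subset\cV$ with $|S|\le|\cV|/2$.
\end{itemize}
\end{lemma}

Fix such a partition. The rows of a batch form a \emph{block}, and so do its columns. Let $z_v\in\R^r$ be the rows of $Z=\sqrt n\binom UV$. For $v$ in a block $b$, put
\[
m_v=z_vz_v^T,\qquad\Gamma_v=\frac1{|b|}\sum_{u\in b}m_u,\qquad J_v=m_v\Gamma_v^{-1},\qquad\Xi_v=J_v-I .
\]
The usual singular value bounds for Gaussian matrices give $|z_v|^2\lesssim r$ and $\|\Gamma_v-I\|\lesssim\sqrt{r/n}\le\theta$. We condition on all the $\Gamma_v$. By orthogonal invariance the blocks are then independent, and each is a uniform frame multiplied by $(|b|\Gamma_v)^{1/2}$. We have $\E\,\Xi_v=0$ and $\sum_{v\in b}\Xi_v=0$.

{\bf Fields}: A \emph{field} $F$ assigns $r\times r$ matrices $F_{uv}=F_{vu}^T$ to the edges. We write $F_e=F_{ij}$. The \emph{size} of $F$ is $\max_e\|F_e\|/W_e$. Its \emph{load} and \emph{twist} are
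\[
(\ld F)_u=\sum_vF_{uv},\qquad\tw F=\sup_\phi\Big|\sum_{ij}\phi_i^T(F_{ij}-F_{ij}^T)\phi_j\Big|,
\]
where $\phi$ ranges over smooth functions of mean zero with $\En(\phi)\le1$. A field of symmetric matrices has no twist. Replacing $\phi_j$ by $\phi_j-\phi_i$ and using Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:crude}
\tw F\lesssim\sqrt{n/\rho}\ \mathrm{size}(F).
\end{equation}
Also $\tw F\le\|\sum_e\alpha_e\otimes F_e\|$, where $\alpha_{ij}=\omega_i\omega_j^T-\omega_j\omega_i^T$.

A field with load $\ell$ is a matrix-valued flow with divergence $\ell_i$ at row $i$ and $-\ell_j^T$ at column $j$. Linear operations on real flows act on it entrywise. Every such $\ell$ is \emph{balanced}, meaning that $\sum_i\ell_i=\sum_j\ell_j^T$.

A matrix $Y$ on $\Omega$ defines the field $F[Y]_{uv}=Y_{uv}z_uz_v^T$. The equation we must solve, $YZ=Z$, is equivalent to $\ld F[Y]=m$. In the other direction, a field $K$ defines
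\[
Y[K]_{uv}=z_u^T\Gamma_u^{-1}K_{uv}\Gamma_v^{-1}z_v,\qquad\langle K\rangle_{uv}:=F[Y[K]]_{uv}=J_uK_{uv}J_v^T .
\]
Call $K$ \emph{free} if its restriction to the edges between any two blocks is a function of the other blocks only. Sums of free fields are free.

Call a deterministic family of matrices $\tau_e$, of dimensions at most $2n$, \emph{admissible} if
\[
\max_e\|\tau_e\|+\Big\|\sum_eW_e\tau_e^T\tau_e\Big\|+\Big\|\sum_eW_e\tau_e\tau_e^T\Big\|\lesssim1/\rho .
\]

\begin{lemma}\label{lem:conc}
Let $a,b$ be blocks on opposite sides, and let $u\in a$, $v\in b$. Suppose that the matrices $K_{uv}$ are functions of the other blocks and $\|K_{uv}\|\le\eps W_{uv}$. Then:
\begin{itemize}
\item[(a)] $\|\sum_vK_{uv}\Xi_v^T\|\lesssim\eps\theta$ for each $u$. Also $\|\sum_vt_v\Xi_v\|\lesssim\sqrt r|t|+r\max_v|t_v|$ for fixed real $t_v$.
\item[(b)] $\|\sum_{u,v}\tau_{uv}\otimes N_{uv}\|\lesssim\eps\theta$ for an admissible $\tau$, where $N_{uv}$ is $\Xi_uK_{uv}$, $K_{uv}\Xi_v^T$ or $\Xi_uK_{uv}\Xi_v^T$.
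\item[(c)] For all smooth $\phi$, the vector $\big(z_u^T\sum_vK_{uv}(\phi_u-\phi_v)\big)_u$ has norm $\lesssim\eps\sqrt{\En(\phi)}$. With $K_{uv}\Xi_v^T$ in place of $K_{uv}$, its norm is $\lesssim\eps\theta\sqrt{\En(\phi)}$.
\item[(d)] $\|(z_u^TK_{uv}z_v)_{u,v}\|\lesssim\eps$.
\end{itemize}
Furthermore, let $Y^0_{uv}=W_{uv}z_u^Tz_v$. Then $\eta^TY^0\eta\le|\eta|^2/4$ whenever $(\eta_vz_v)_v$ is orthogonal to all smooth functions.
\end{lemma}

{\bf Two ways to cancel a load}: Let $\ell$ be balanced and zero on a batch $\cV$. Put $-P_{uv}\ell_u$ on each edge with $u\notin\cV$ and $v\in\cV$. Then add a flow inside $\cV$ that brings the load on $\cV$ back to zero. The resulting field has load $-\ell$. We use two choices of the inner flow.

The first is the electrical flow for the conductances $W$. When $\ell=\ld N$, we denote the resulting field by $\cC N$.

\begin{lemma}\label{lem:clean}
For each batch $\cV$ there are at most $n^2+1$ admissible families $\tau$ with the following property. If $N$ is a field on the edges that avoid $\cV$, then both $\tw(N+\cC N)$ and the size of $\cC N$ inside $\cV$ are at most $\max_\tau\|\sum_e\tau_e\otimes N_e\|$.
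\end{lemma}

The second comes from R\"acke's convex combination of decomposition trees. We state it with one index $x$ for each tree edge.

\begin{theorem}[\cite{Racke}]\label{thm:racke}
Given a connected graph on $n'$ vertices with capacities $W$, one can find in polynomial time a list of vertex sets $S_x$ with $|S_x|\le n'/2$, oriented paths $\pi_x$ and weights $\lambda_x\ge0$ with two properties. For every $\xi$ with sum zero, the flow $\sum_x\lambda_x\xi(S_x)\pi_x$ has divergence $\xi$. For every edge $e$, $\sum_{x:\,e\in\pi_x}\lambda_xW(\partial S_x)\le CW_e\log n'$.
\end{theorem}

By Carath\'eodory's theorem, $O(n'^3)$ indices suffice. Apply the theorem inside $\cV$ and denote the resulting field by $\cR\ell$. Write $P(u,S)=\sum_{v\in S}P_{uv}$. By Lemma~\ref{lem:batch}(b),
\begin{equation}\label{eq:route}
\text{size of $\cR\ell$ inside }\cV\ \lesssim\ \max_x\frac1{h(|S_x|)}\Big\|\sum_iP(i,S_x)\ell_i-\sum_jP(j,S_x)\ell_j^T\Big\| .
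\end{equation}
If all $\ell_u$ are symmetric, then $\cR\ell$ has no twist.

{\bf The iteration}: The fields just constructed are not of the form $F[Y]$. The next lemma converts them to that form. Let $O$ be a union of blocks disjoint from a batch $\cV$. Let $K$ be a free field that depends only on the blocks in $O$, and is supported on the edges inside $\cV$ and between $O$ and $\cV$. Define $\bar K=K$ inside $\cV$, and $\bar K_{uv}=J_uK_{uv}$ for $u\in O$, $v\in\cV$. We call $K$ a \emph{plan} for $(O,\cV)$ if $\ld\bar K=0$ on $\cV$.

Suppose that a balanced load on $O$ has the form $\ell_u=J_uA_u$, where $A_u$ is a function of the blocks of $O$ other than that of $u$. Then either way of cancelling $\ell$ equals $\bar K$ for a plan, with $K_{uv}=-P_{uv}A_u$ for $u\in O$.

\begin{lemma}\label{lem:chain}
Let $\cV_1,\dots,\cV_T$ be distinct batches disjoint from $O$, and let $K^1$ be a plan for $(O,\cV_1)$ of size $\eps$. There is a free field $K$ of size at most $2\eps$ such that $\langle K\rangle=\bar K^1+F+F'$, where
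\[
\ld F=0,\qquad\tw F\lesssim\eps\theta,\qquad\max_e\|F'_e\|\le\eps n^{-100}.
\]
\end{lemma}

\begin{proof}
Let $O_t=O\cup\cV_1\cup\dots\cup\cV_{t-1}$. Given a plan $K^t$ for $(O_t,\cV_t)$ of size $\eps_t$, put $N^t=\langle K^t\rangle-\bar K^t$. For every $u\in O_{t+1}$,
\[
(\ld N^t)_u=J_uA_u,\qquad A_u=\sum_{v\in\cV_t}K^t_{uv}\Xi_v^T .
\]
For $u\in O_t$ this is immediate. For $u\in\cV_t$ it follows from $(\ld\langle K^t\rangle)_u=J_u((\ld\bar K^t)_u+A_u)$ and $(\ld\bar K^t)_u=0$. In both cases $A_u$ does not depend on the block of $u$. Hence $\bar K^{t+1}=\cC N^t$, formed with the batch $\cV_{t+1}$, defines a plan for $(O_{t+1},\cV_{t+1})$.

Between any two blocks, $N^t$ is a sum of terms of the kinds in Lemma~\ref{lem:conc}(b). So Lemmas~\ref{lem:conc}(a,b) and~\ref{lem:clean} give $\eps_{t+1}\lesssim\theta\eps_t$ and $\tw(N^t+\cC N^t)\lesssim\theta\eps_t$. In particular $\eps_{t+1}\le\eps_t/\log n$. Take $K=\sum_{t\le T}K^t$ and $F=\sum_{t<T}(N^t+\cC N^t)$, and let $F'$ be the last of the $N^t$.
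\end{proof}

{\bf Construction of the dual certificate}:
\begin{lemma}\label{lem:cert}
With probability at least $1-3n^{-2}$ there is a matrix $Y=Y^0+Y[K]+Y'$ on $\Omega$ such that $YZ=Z$, the field $K$ is free of size $\lesssim\theta$, $\max|Y'_{uv}|\le n^{-50}$, and $\tw F[Y]\lesssim\theta$.
\end{lemma}

\begin{proof}
Fix a row block $s_1$ and a column block $s_2$ from one batch, and call them sinks. We treat each pair of a row block $a$ and a column block $b$ separately. The set $O=a\cup b\cup s_1\cup s_2$ meets at most three batches, so $T$ batches $\cV_1,\dots,\cV_T$ avoid it.

\emph{The excess load.} Let $F^0$ be the restriction of $F[Y^0]$ to the edges between $a$ and $b$. Then
\[
F^0_{uv}=W_{uv}(m_u+m_v-I)+N^0_{uv},\qquad N^0_{uv}=W_{uv}(m_u-I)(m_v-I).
\]
For $u\in a\cup b$ put $\Delta_u=\sum_vW_{uv}(m_v-I)$, with $v$ ranging over the other block of the pair. We have
\[
(\ld F^0)_u=\Big(\sum_vW_{uv}\Big)m_u+m_u\Delta_u,\qquad m_u\Delta_u=(\ld N^0)_u+\Delta_u .
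\]
Define $\beta_u=|s_1|^{-1}\sum_{i\in a}\Delta_i$ on $s_1$ and $\beta_u=|s_2|^{-1}\sum_{j\in b}\Delta_j$ on $s_2$. Set $\Delta$ and $\beta$ to zero elsewhere. Both are symmetric, and at each vertex they depend only on the opposite side. By Lemma~\ref{lem:conc}(a) and $m_v-I=\Xi_v\Gamma_v+(\Gamma_v-I)$,
\[
\|\Delta_u\|\lesssim\theta,\qquad\|\beta_u\|\lesssim\sqrt{r/n}.
\]

The loads $\Delta-\beta$ and $\Xi\beta=(\Xi_u\beta_u)_u$ sum to zero on each side. We may therefore define, using $\cV_1$,
\[
\bar K^1=\cC N^0+\cR(\Delta-\beta)-\cR(\Xi\beta).
\]
This cancels the load $J_u(\Gamma_u\Delta_u-\beta_u)$, and so it comes from a plan $K^1$.

\emph{Size and twist of the first plan.} Between $O$ and $\cV_1$ the size of $K^1$ is $\lesssim\theta$. The field $N^0$ is a sum of three terms as in Lemma~\ref{lem:conc}(b) with $\eps\le C$, and a deterministic field of size $\lesssim r/n$. The latter contributes $\lesssim r/\rho$ to $\|\sum\tau_e\otimes N^0_e\|$, since $\sum_eW_e=n$. By Lemma~\ref{lem:clean}, both $\tw(N^0+\cC N^0)$ and the inner size of $\cC N^0$ are $\lesssim\theta$.

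For the routed terms, fix a set $S=S_x$. The weights $t_u=P(u,S)$, and their averages $t_v=\sum_uW_{uv}P(u,S)$ over a block, satisfy $\sum t_v\lesssim|S|$ and $\max t_v\lesssim\min\{1,|S|/\rho\}$. Lemma~\ref{lem:conc}(a) gives $\|\sum t_v\Xi_v\|\lesssim\theta h(|S|)$. The terms with $\Gamma_v-I$ or $\beta_u$ contribute $\lesssim|S|\sqrt{r/n}\lesssim\theta h(|S|)$. By \eqref{eq:route}, the inner size of $\cR(\Delta-\beta)$ is $\lesssim\theta$, and that of $\cR(\Xi\beta)$ is $\lesssim\theta\sqrt{r/n}$. Thus $K^1$ has size $\lesssim\theta$.

The fields $F^0-N^0$ and $\cR(\Delta-\beta)$ consist of symmetric matrices and have no twist. The inner part of $\cR(\Xi\beta)$ has twist $\lesssim\theta$ by \eqref{eq:crude}. For its outer part, the family $\sqrt{\rho/n}\,\alpha_e$ is admissible, because $\|\alpha_e\|\lesssim1/\rho$. Lemma~\ref{lem:conc}(b) with $\eps\lesssim\sqrt{r/n}$ then bounds the twist by $\lesssim\theta^2$. Altogether, $\tw(F^0+\bar K^1)\lesssim\theta$.

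Apply Lemma~\ref{lem:chain} to $K^1$, and let $K$ be the sum of the resulting fields over all pairs $(a,b)$. Since $W$ is doubly stochastic and $\sum_im_i=\sum_jm_j=nI$, the matrices $\beta_u$ sum to zero over the pairs. Hence $F[Y^0+Y[K]]$ has twist $\lesssim\theta$, and its load is within $n^{-98}$ of $m$ at every vertex.

\emph{Removing the last error.} The error lies in the space $\mathcal L$ of balanced loads of the form $\ell_u=z_ux_u^T$. We show that $Y\mapsto\ld F[Y]$ has a right inverse on $\mathcal L$ of norm at most $2n^{20}$, in the maximum norms.

For each matrix unit $A\in\R^{r\times r}$, consider the following elementary loads:
\begin{itemize}
\item $J_vA$ at one vertex $v$, together with $J_u(J_vA)^T/|s|$ on the sink $s$ opposite to $v$;
\item $J_uA/|s_1|$ on $s_1$, together with $J_uA^T/|s_2|$ on $s_2$.
\end{itemize}
For each such $\ell$, the field $\cR(-\ell)$ comes from a plan of size $\lesssim n$. So Lemma~\ref{lem:chain} realizes $\ell$ up to an error $n^{-97}$.

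With probability at least $1-2n^{-2}$, all $|z_u|\ge n^{-3}$. Any $\ell\in\mathcal L$ equals $J_uA_u$ with $A_u=\Gamma_u\ell_u/|z_u|^2$. Subtracting loads of the first kind leaves a balanced load on the sinks, which is a combination of loads of the second kind. There are at most $3n^3$ coefficients, each linear in $\ell$ and at most $Cn^8\max_u\|\ell_u\|$. This gives a linear map of norm at most $n^{20}$ that is a right inverse up to relative error $\frac12$. A Neumann series makes it exact, and supplies $Y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Y$ from Lemma~\ref{lem:cert}. By \eqref{eq:omega}, the contribution of $Y'$ to every estimate below is negligible. For smooth $\R^r$-valued $\phi$, let $x^\phi_v=z_v^T\phi_v$. Write any $x\in\R^{2n}$ as
\[
x=Zy+x^\phi+\eta,
\]
where $\phi$ has mean zero and $\eta$ is orthogonal to $x^\psi$ for every smooth $\psi$. Since $YZ=Z$, the first term does not affect $x^T(I-Y)x$, and
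\begin{equation}\label{eq:ground}
((I-Y)x^\phi)_u=\sum_vY_{uv}z_v^T(\phi_u-\phi_v).
\end{equation}
Note that $Y^0+Y[K]=Y[K^*]$ for the free field $K^*_{uv}=W_{uv}\Gamma_u\Gamma_v+K_{uv}$, and that $\|K^*_e-W_eI\|\lesssim\theta W_e$.

\noindent{\bf Bounding the smooth part:} Multiplying \eqref{eq:ground} by $x^\phi_u$ and summing gives
\[
(x^\phi)^T(I-Y)x^\phi=\sum_e\nabla\phi(e)^TF[Y]_e\nabla\phi(e)-\sum_{ij}\phi_i^T\big(F[Y]_{ij}-F[Y]_{ij}^T\big)\phi_j .
\]
The last sum is $\lesssim\theta\En(\phi)$ in absolute value, by the twist bound. The family $\nabla\omega(e)\nabla\omega(e)^T$ is admissible by \eqref{eq:omega}. So Lemma~\ref{lem:conc}(b) allows us to replace $F[Y]$ by $K^*$ in the first sum, at a cost $\lesssim\theta\En(\phi)$. The whole expression is therefore $(1-o(1))\En(\phi)$.

\noindent{\bf Bounding the cross term:} The right side of \eqref{eq:ground} is $z_u^T\sum_v\Gamma_u^{-1}K^*_{uv}(I+\Xi_v^T)(\phi_u-\phi_v)$. By Lemma~\ref{lem:conc}(c), this vector is within $\lesssim\theta\sqrt{\En(\phi)}$ of $x^{(I-W)\phi}$. The function $(I-W)\phi$ is smooth, so $x^{(I-W)\phi}$ is orthogonal to $\eta$. Hence $|\eta^T(I-Y)x^\phi|\lesssim\theta|\eta|\sqrt{\En(\phi)}$.

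\noindent{\bf Bounding the remaining part:} Lemma~\ref{lem:conc}(d) and the last assertion of that lemma give $\eta^TY\eta\le(\frac14+o(1))|\eta|^2$.

Together these bounds give $x^T(I-Y)x\ge\frac12(\En(\phi)+|\eta|^2)$. Now view $Y$ as an $n\times n$ matrix. It has norm one, and its singular pairs with value one are exactly the pairs $(Uy,Vy)$.

For feasible $X$ we have $\|X\|_*\ge\langle Y,X\rangle=\langle Y,M\rangle=\|M\|_*$, and equality forces $X-M=UAV^T$ for some $A$. Each column has at least $\rho\ge r$ observed entries, and almost surely any $r$ rows of $U$ are independent. Thus $AV^T=0$ and $X=M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Assume that $r\ge C_1\log n$ and that $M$ is optimal with probability greater than $1/n$. We show that $R(\Omega)\ge cr/\log^8n$. In this section $h=h_r$ and $\kappa=\lfloor r/2\rfloor$. The starting point is the following form of Hall's condition.

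\begin{lemma}\label{lem:hall}
Suppose that $M$ is optimal. Let $P_i,Q_j$ be orthogonal projections on $\R^r$ such that $Q_jP_iz_i=P_iz_i$ for all $(i,j)\in\Omega$. Then $\sum_i|P_iz_i|^2\le\sum_j|Q_jz_j|^2$.
\end{lemma}

\begin{proof}
Optimality gives $Y$ supported on $\Omega$ with $\|Y\|\le1$ and $YV=U$. Hence
\[
\sum_i|P_iz_i|^2=\sum_{ij}Y_{ij}\langle P_iz_i,Q_jz_j\rangle\le\Big(\sum_i|P_iz_i|^2\Big)^{1/2}\Big(\sum_j|Q_jz_j|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

For a vertex set $S$ with $a$ rows and $b$ columns, put $\sigma(S)=b-a$ and $[S]=\min\{a,n-a\}$. Let $\out(S)$ be the number of edges from rows in $S$ to columns outside $S$.

\begin{lemma}\label{lem:cells}
Partition the vertices into sets $L,H,S_1,S_2,\dots$. Call an edge $(i,j)$ bad unless $i\in H$, or $j\in L$, or both ends lie in the same $S_a$. Let $\mu$ be the smaller of the number of rows outside $L$ and the number outside $H$. Then
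\[
cr\sum_ah([S_a])\le r\sigma(L)+\kappa\sum_a\sigma(S_a)+\#\{\text{bad edges}\}+C\sqrt{r\mu\log n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\noindent{\bf A single cut:} Apply Lemma~\ref{lem:cells} with $(L,S_1,H)=(\emptyset,S,S^c)$ if $S$ has at most $n/2$ rows, and with $(S,S^c,\emptyset)$ otherwise. In both cases $\mu=[S]$. The last term is absorbed, because $h(\mu)\ge\sqrt\mu$ and $r\ge C_1\log n$. We obtain
\begin{equation}\label{eq:cut}
\sigma(S)+\tfrac3r\out(S)\ge c\,h([S])\ge0 .
\end{equation}
By the max-flow min-cut theorem, there is a doubly stochastic $W^0\le3/r$ on $\Omega$.

\noindent{\bf Duality:} Let $\eps$ be the maximum of $\min_{1\le|S|\le n}W(\partial S)/h(|S|)$ over doubly stochastic $W\le6/r$ on $\Omega$. By \eqref{eq:rescale} it suffices to prove $\eps\ge c/\log^4n$.

Linear programming duality gives weights $\lambda_S\ge0$ with $\sum\lambda_Sh(|S|)=1$, and real numbers $y_v$, such that
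\begin{equation}\label{eq:dual}
\sum_iy_i-\sum_jy_j+\frac6r\sum_{(i,j)\in\Omega}\big(\mathsf d(i,j)-y_i+y_j\big)_+=\eps .
\end{equation}
Here $\mathsf d(u,v)=\sum_S\lambda_S|1_S(u)-1_S(v)|\le1$. Let $B(v,t)$ be the closed ball of this pseudometric. Put $g(s)=h(s)/s$, which is nonincreasing, and
\[
\Psi(t)=\sum_{v:\ |B(v,t)|\le4n/3}g(|B(v,t)|).
\]

\noindent{\bf Lower bound on $\Psi$:} Fix $v$ and list the sets containing it in order of increasing size. Let $s_v(t)$ be the size reached at cumulative $\lambda$-mass $t$. Each point of $B(v,t/4)$ belongs to at least three quarters of this mass, so $|B(v,t/4)|\le\frac43s_v(t)$. Therefore
\begin{equation}\label{eq:psi}
1=\sum_v\int g(s_v(t))\,dt\le\frac43\int_0^\infty\Psi(t/4)\,dt=\frac{16}3\int_0^1\Psi(t)\,dt .
\end{equation}

\noindent{\bf Upper bound on $\Psi$:} By \cite[Section 15.7]{Mat}, there are $O(\log^2n)$ functions $\psi$, each $1$-Lipschitz for $\mathsf d$, with $\max_\psi|\psi_u-\psi_v|\ge\mathsf d(u,v)/(C\log n)$. Fix $t>0$ and put $\delta=t/(C\log n)$. For $\zeta$ uniform in $[0,1]$, consider all the functions
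\[
f^x=\lfloor(y\pm\psi)/\delta+\zeta\rfloor,
\]
with both signs. Their joint level sets, which we call cells, have diameter at most $t$. Put
\[
s=\sum_x\Big(\sum_if^x_i-\sum_jf^x_j\Big),\qquad b=\sum_x\sum_{(i,j)\in\Omega}(f^x_j-f^x_i)_+ .
\]
The terms $\pm\psi$ cancel in $\E s$. So \eqref{eq:dual} allows us to fix $\zeta$ with
\[
s+6b/r\le\Lambda:=C\eps t^{-1}\log^3n .
\]
Summing \eqref{eq:cut} over the sublevel sets of each $f^x$ gives $s+3b/r\ge0$. Hence $s\le\Lambda$ and $3b/r\le\Lambda$. Moreover,
\begin{equation}\label{eq:imb}
\sum_{\text{cells }S}|\sigma(S)|\le\sum_{\text{cells }S}W^0(\partial S)\le2\sum_x\sum_eW^0_e|\nabla f^x(e)|\le2(s+6b/r)\le2\Lambda .
\end{equation}

Let $f=\sum_xf^x$. Call a cell active if it has at most $5n/6$ rows. For each integer $l$, apply Lemma~\ref{lem:cells} with $L_l=\{f<l\}$, with the active cells on which $f=l$, and with the remaining vertices as $H$. We sum the inequalities over $l$, using three facts.
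\begin{itemize}
\item $\sum_l\sigma(L_l)=s$, and $\sum_lh([L_l])\le C\Lambda$ by \eqref{eq:cut}.
\item An edge is bad at level $l$ only if it joins different cells and $f_i\le l\le f_j$. This happens for at most $2\sum_x(f^x_j-f^x_i)_+$ values of $l$. So there are at most $2b$ bad edges in total.
\item $\mu\le[L_l]+5\sum_a[S_a]$, so $\sqrt\mu\le h([L_l])+3\sum_ah([S_a])$.
\end{itemize}
With \eqref{eq:imb}, these give $\sum_{\text{active }S}h([S])\le C\Lambda$.

A cell with $|S|\le4n/3$ either has $|\sigma(S)|>|S|/4$, or is active with $[S]\ge|S|/8$. Thus the sum of $h(|S|)$ over all such cells is at most $C\Lambda$. The cell of $v$ lies in $B(v,t)$, so $\Psi(t)\le C\eps t^{-1}\log^3n$.

Use this bound in \eqref{eq:psi} for $t\ge n^{-2}$, and use $\Psi\le2n$ for smaller $t$. We get $1\le C/n+C\eps\log^4n$, as required.
\end{proof}

\section{Conclusions}
For matrices with random singular vectors, the largest rank that nuclear norm minimization recovers from $\Omega$ is $R(\Omega)$, up to polylogarithmic factors. The relevant property of the sampling graph is two-dimensional isoperimetry of a regular reweighting. A spectral gap is one way to guarantee it.

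Our results concern square matrices without noise, and we have not optimized the powers of $\log n$. It remains open to find the sharp constant in the block model, and to decide whether planar sampling needs an extra logarithmic fact as planar matching does.

\appendix
\section{Proofs of Lemmas used to prove Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:green}]
It suffices to treat real $\phi$. Write $\phi=W\psi$ with $\En(\psi)\le\gamma^{-2}\En(\phi)$. Let $t_l$ be the value of $\psi$ in position $\min\{2^l,n+1\}$ in decreasing order. For $2^l\le n$, put $g_l=\min\{\psi,t_l\}-\min\{\psi,t_{l+1}\}$.

The function $g_l$ is supported on at most $\min\{2^{l+1},n\}$ vertices. So G3 and Cheeger's inequality give $|g_l|^2\le16\max\{1,2^l/\rho\}\En(\psi)$. It attains its maximum on at least $2^l$ vertices. Together with G2, this gives
\[
(Wg_l)_v\le|g_l|/\sqrt{\max\{2^l,\rho\}}\le4\sqrt{\En(\psi)/\rho}.
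\]
Summing over $l$ shows that $\phi_v$ exceeds a median of $\psi$ by $\lesssim\sqrt{\En(\phi)/\rho}$. The same argument for $-\psi$ bounds the oscillation of $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Assign the vertices independently and uniformly. The bounds on sizes and on $\nu_u$ follow from Chernoff's inequality. Let $\delta_v$ indicate one batch $\cV$. We use the matrix Bernstein inequality \cite{Tropp} for two estimates.

First, the matrices $W_e\nabla\omega(e)\nabla\omega(e)^T$ are positive semidefinite and sum to $I$. Those at any one vertex have total norm $\lesssim1/\rho$. Sampling the columns and then the rows gives $\En_\cV(\phi)\ge\En(\phi)/(2k^2)$ for all smooth $\phi$.

Second, let $X_v=\sum_uW_{uv}e_u(\omega_u-\omega_v)^T$. By \eqref{eq:omega} and G2, each of $\|X_v\|$, $\|\sum X_v^TX_v\|$ and $\|\sum X_vX_v^T\|$ is $\lesssim1/\rho$. So $\|\sum_v(\delta_v-1/k)X_v\|\lesssim\rho^{-1/2}$. Fix a partition with these properties for all batches.

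Given $f$ on $\cV$, write $f=\phi+\eta$ there, where $\phi$ is a smooth least squares fit. Extended by zero, $\eta$ is orthogonal to all smooth functions, including $(I-W)\phi$. The second estimate gives $|\En_\cV(\phi,\eta)|\lesssim\rho^{-1/2}|\eta|\sqrt{\En(\phi)}$. Also $\En_\cV(\eta)\ge(1/(2k)-\gamma)|\eta|^2$. It follows that
\begin{equation}\label{eq:ext}
\sum_u\sum_{v\in\cV}P_{uv}(\phi_u-f_v)^2\lesssim\En(\phi)+|\eta|^2\lesssim\En_\cV(f).
\end{equation}
Thus $|\hat f-\phi|^2\lesssim\En_\cV(f)$, which proves the first part of (a). The second part follows from Lemma~\ref{lem:green} and $|(P\eta)_u|\lesssim|\eta|/\sqrt\rho$.

For (b), take $f=1_S$ and $S'=\{\phi\ge\frac12\}$. By \eqref{eq:ext}, $|1_{S'}-\phi|^2\lesssim\En_\cV(f)$, so $W(\partial S')\lesssim\En_\cV(f)$. The sets $S$ and $S'\cap\cV$ differ in at most $4|\eta|^2\lesssim\En_\cV(f)$ vertices. Now apply G3 to the smaller of $S'$ and its complement.
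\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write $\col$ and $\row$ for vertical and horizontal concatenation. We first prove that, for deterministic matrices $B_u,T_u$ indexed by one block,
\begin{align}
\|\col_u(z_u^TB_u)\|&\le C\sqrt{\log n}\,\big(\|\col B_u\|+\max\|B_u\|_F\big),\label{eq:K1}\\
\Big\|\sum_u(I\otimes\Xi_u)T_u\Big\|&\lesssim\sqrt r\,\big(\|\col T_u\|+\|\row T_u\|\big)+r\max\|T_u\|.\label{eq:K2}
\end{align}
All dimensions are polynomial in $n$, so it suffices to bound moments of order $C\log n$. By absorbing factors $\Gamma_u^{\pm1/2}$ we may assume that $\Gamma_u=I$.

\emph{Reduction to Gaussians.} Independent standard Gaussian vectors can be written as $g_u=A^{1/2}z_u$, where their sample covariance $A$ is independent of the $z_u$. The matrix $A$ is rotation invariant in law and close to $I$. So $\E[g_u\mid z]=c_1z_u$ with $c_1\ge\frac12$. The map $X\mapsto\E A^{1/2}XA^{1/2}$ fixes $I$ and multiplies traceless symmetric matrices by some $c_2\in[\frac12,1]$. With $G_u=g_ug_u^T-I$ and an independent Haar orthogonal matrix $Q$, this gives
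\[
\Xi_u=\E\big[c_2^{-1}G_u-(c_2^{-1}-1)QG_uQ^T\ \big|\ z\big].
\]
By Jensen's inequality, it suffices to prove both bounds for Gaussians.

In that case \eqref{eq:K1} is the noncommutative Khintchine inequality \cite{HP,Tropp}. For \eqref{eq:K2}, take an independent copy $g'_u$. The matrix $g_ug_u^T-g_u'g_u'^T$ has the law of $g_ug_u'^T+g_u'g_u^T$, so we may replace $G_u$ by $2g_ug_u'^T$. Put $R_u=(I\otimes g_u'^T)T_u$. Khintchine's inequality in $g$ gives the bound $\sqrt r\|\col R_u\|+\|\row R_u\|$. In $g'$ it gives
\[
\|\col R_u\|\lesssim\|\col T_u\|+\sqrt r\max\|T_u\|,\qquad\|\row R_u\|\lesssim\sqrt r\|\row T_u\|+\max\|T_u\|.
\]
This proves \eqref{eq:K2}. We use it also in transposed form. Now condition on $K$ and scale so that $\eps=1$.

\emph{(a)} This is immediate from \eqref{eq:K2}.

\emph{(b)} For $N_{uv}=\Xi_uK_{uv}$, take $T_u=\sum_v\tau_{uv}\otimes K_{uv}$. Then $\|T_u\|\lesssim1/\rho$, and Cauchy--Schwarz gives $\|\col T_u\|+\|\row T_u\|\lesssim\rho^{-1/2}$. The case $K_{uv}\Xi_v^T$ is symmetric.

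For the third case, take $T_u=\sum_v\tau_{uv}\otimes K_{uv}\Xi_v^T$. Then $\col T_u=\sum_vS_v(I\otimes\Xi_v^T)$, where $S_v=\sum_ue_u\otimes\tau_{uv}\otimes K_{uv}$. Admissibility and G2 give $\|\col S_v\|\lesssim1/\rho$ and $\|S_v\|\lesssim\rho^{-3/2}$. Schur's test gives $\|\row S_v\|\lesssim1/\rho$. So $\|\col T_u\|\lesssim\sqrt r/\rho$ by \eqref{eq:K2}. Replacing $e_u$ by $e_u^T$ gives the same bound for $\|\row T_u\|$. Also $\|T_u\|\lesssim\theta/\rho$ by \eqref{eq:K2}. A last application of \eqref{eq:K2}, in the block $a$, gives the bound $\theta^2$.

\emph{(c)} For $B_u=\sum_v(\omega_u-\omega_v)^T\otimes K_{uv}$, \eqref{eq:omega} gives $\|\col B_u\|\le1$ and $\|B_u\|_F\lesssim\theta$. Apply \eqref{eq:K1}.

With $\Xi_v^T$ inserted, $\col B_u=\sum_vS_v(I\otimes\Xi_v^T)$, where $S_v=\sum_ue_u(\omega_u-\omega_v)^T\otimes K_{uv}$. Here $\sum S_v^TS_v\preceq I/\rho$ and $\|S_v\|\lesssim1/\rho$, and Schur's test gives $\|\row S_v\|\lesssim\rho^{-1/2}$. So \eqref{eq:K2} gives $\|\col B_u\|\lesssim\theta$. It also gives $\|B_u\|\lesssim\theta\rho^{-1/2}$, whence $\|B_u\|_F\lesssim\theta^2$. Apply \eqref{eq:K1} again.

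\emph{(d)} Suppose more generally that $\sum\|K_{uv}\|^2\le1/\rho$ along every row and column. Two applications of \eqref{eq:K1} bound $\|(z_u^TK_{uv}z_v)\|$ by $C\log n\,\|(K_{uv})\|$ plus a term $\lesssim\theta$. Schur's test now proves (d).

Finally, let $W'$ be the part of $W$ with eigenvalues in $(-\gamma,\gamma)$. It is an odd function of $W$, so it is bipartite, and its rows have squared norm at most $1/\rho$. For $\eta$ as in the statement, $\eta^TY^0\eta\le\sum_{u,v}\eta_u\eta_vW'_{uv}z_u^Tz_v$. By the preceding bound this is at most $(Ck^2\gamma\log n+o(1))|\eta|^2\le|\eta|^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
First consider real flows, with energy $\|N\|_W^2=\sum_eN_e^2/W_e$. Let $L$ be the Laplacian of $\cV$. The inner part of $\cC N$ is $-W\nabla g$, where
\begin{equation}\label{eq:pot}
\En_\cV(g,f)=\sum_eN_e\nabla\hat f(e)\qquad\text{for all }f\text{ on }\cV .
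\end{equation}
Lemma~\ref{lem:batch}(a) gives $\En_\cV(g)\lesssim\|N\|_W^2$. When $N$ is a unit flow on one edge, it gives $\En_\cV(g)\lesssim1/\rho$. The outer part of $\cC N$ has energy $\lesssim|\dv N|^2\le2\|N\|_W^2$. So $I+\cC$ has norm $\lesssim1$ in energy. The families below are defined on the edges that avoid $\cV$, and are zero elsewhere.

\emph{Size.} For an edge $vv'$ inside $\cV$, solve $Lf=e_v-e_{v'}$. By \eqref{eq:pot}, $g_v-g_{v'}=\sum_e\tau_eN_e$ with $\tau_e=\nabla(Pf)(e)$. Write $f=f_0+f_1$, where $f_0=e_v/\nu_v-e_{v'}/\nu_{v'}$. Both $\max_u|(Pf_0)_u|$ and $|Pf_0|^2$ are $\lesssim1/\rho$. Since $Lf_1=P_{v\cdot}-P_{v'\cdot}$, we have $\En_\cV(f_1)=(Pf_1)_v-(Pf_1)_{v'}$. Lemma~\ref{lem:batch}(a) then gives $\En_\cV(f_1)\lesssim1/\rho$, and a second use of it shows that $\tau$ is admissible.

\emph{Twist.} Let $\iota^e$ be the circulation obtained by applying $I+\cC$ to the unit flow on $e$. Put $\tau_e=\sum_{e'}\iota^e_{e'}\alpha_{e'}$, so that $\tw(N+\cC N)\le\|\sum_e\tau_e\otimes N_e\|$.

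The part of $\iota^e$ that is not inside $\cV$ has total absolute value $3$, and $\|\alpha_{e'}\|\lesssim1/\rho$. The inner part has energy $\lesssim1/\rho$. Write $\alpha_{ij}=\nabla\omega(ij)\omega_j^T-\omega_j\nabla\omega(ij)^T$. Cauchy--Schwarz and \eqref{eq:omega} then give $\|\tau_e\|\lesssim1/\rho$.

Next let $\phi_v=\omega_v^Tx$ and $\psi_v=\omega_v^Tx'$. A circulation is orthogonal to $\nabla(\psi\phi)$, so
\[
x'^T\tau_ex=\sum_{ij}\iota^e_{ij}(\psi_i\phi_j-\psi_j\phi_i)=-\sum_{ij}\iota^e_{ij}(\psi_i+\psi_j)\nabla\phi(ij).
\]
The dual form of the energy bound on $I+\cC$ yields
\[
\sum_eW_e(x'^T\tau_ex)^2\lesssim\sum_{ij}W_{ij}(\psi_i+\psi_j)^2\nabla\phi(ij)^2 .
\]
Summing over $x'$ in an orthonormal basis gives $\sum_eW_e|\tau_ex|^2\lesssim|x|^2/\rho$. Since $\tau_e$ is antisymmetric, the family is admissible.
\end{proof}

\section{Proof of Lemma~\ref{lem:cells}}
For a set $A$ of rows, let $X_A=\sum_{i\in A}z_iz_i^T$, and let $X_A^\circ$ be its traceless part. We first show that
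\begin{equation}\label{eq:gain}
\E\,(\text{sum of the $\kappa$ largest eigenvalues of }X_A)\ge\kappa|A|+cr\,h([A]).
\end{equation}
Partial sums of ordered eigenvalues are concave in their length, so it suffices to show $\E\|X_A^\circ\|_*\ge crh([A])$. Since $X_A^\circ=-X_{A^c}^\circ$, we may assume $1\le|A|\le n/2$. Take a disjoint set $A'$ of the same size. Then
\[
2\,\E\|X^\circ_A\|_*\ge\E\|X_A-X_{A'}\|_*-\E|\tr(X_A-X_{A'})|,
\]
and the last term is $O(\sqrt{r|A|})$.

Multiplying $X_A-X_{A'}$ on both sides by the square root of an independent sample covariance gives its Gaussian analogue. This increases the expected nuclear norm by at most a constant factor. The Gaussian analogue has an off-diagonal block distributed as $G_1^TG_2$, for independent Gaussian matrices of sizes $2|A|\times\kappa$ and $2|A|\times(r-\kappa)$. With probability at least $\frac12$, this block has squared Frobenius norm at least $c|A|r^2$ and spectral norm at most $C(\sqrt{|A|}+\sqrt r)\sqrt r$. Its nuclear norm is at least the ratio of the two, which is at least $crh(|A|)$. This proves \eqref{eq:gain}, since $r$ is large.

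Now set $P_v=I$ on $L$ and $P_v=0$ on $H$. On $S_a$, let $P_v$ project onto the top $\kappa$ eigenvectors of $X_A$, where $A$ is the set of rows of $S_a$. Then $P_jP_i=P_i$ on every edge that is not bad. Let $b_j$ be the number of bad edges at column $j$. Enlarge $P_j$ to a projection $Q_j$ of rank $\min\{r,\operatorname{rank}P_j+b_j\}$ that satisfies the hypothesis of Lemma~\ref{lem:hall}.

All these projections depend only on $U$. Hence the variables $X=\sum_i|P_iz_i|^2$ and $X'=\sum_j|Q_jz_j|^2$ satisfy $\E[X'\mid U]=\sum_j\operatorname{rank}Q_j$, and
\[
\E X-\E X'\ge cr\sum_ah([S_a])-r\sigma(L)-\kappa\sum_a\sigma(S_a)-\sum_jb_j .
\]
It remains to show $\E X-\E X'\le C\sqrt{r\mu\log n}$.

The functions $\sqrt X$ and $\sqrt{nr-X}$ are a maximum and a minimum of $1$-Lipschitz functions of $\sqrt nU$. Given $U$, the functions $\sqrt{X'}$ and $\sqrt{nr-X'}$ are $1$-Lipschitz in $\sqrt nV$. Each is invariant under changing the sign of a row. By concentration on the special orthogonal group \cite{Meckes}, all four lie within $C\sqrt{\log n}$ of their root mean squares, except with probability less than $1/n$. So there is an outcome where this holds and $M$ is optimal. There $X\le X'$ by Lemma~\ref{lem:hall}. It follows that
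\[
\E X-\E X'\le C\sqrt{\min\{\E X,\ nr-\E X\}\log n}+C\log n .
\]
The minimum is at most $r\mu$, which settles the case $\mu\ge1$.

If $\mu=0$, then $X$ is identically $0$ or identically $nr$. In the second case $X'=nr$ with positive probability, which forces every $Q_j=I$. In both cases $\E X\le\E X'$.\qed

\section{Proofs of the Corollaries and of Claim~\ref{cl:compute}}
\begin{proof}[Proof of Corollary~\ref{cor:sbm}]
Let $\rho=n\min\{p,q^{2/3}\}$. With the stated probability, all degrees are at most $2pn$ and at most $qn^2$ edges join the communities. So G2 and G3 give $R(\Omega)\le C\rho$. We may also assume that each diagonal block has degrees $(1\pm0.01)pn/2$ and is within $C\sqrt{pn}$ of its mean in spectral norm \cite{FO}.

For the lower bound, thin the crossing edges to probability $(\rho/n)^{3/2}$. Their degrees are then at most $\rho$. Give them weights at most $1/(10\rho)$, with equal totals of order $\sqrt{\rho n}$ in the two off-diagonal blocks. Give each inner edge weight $1/(pn)$. Each vertex still needs weight $t_v\in[0.39,0.51]$, and these needs balance within each diagonal block.

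They can be met with additional weight at most $C/(pn)$ per edge, provided that $t(A)-t(B)\le Ce(A,B^c)/(pn)$ for all row sets $A$ and column sets $B$ of the block. Here $e(\cdot,\cdot)$ counts edges. Suppose that $t(A)>t(B)$ and, by symmetry, that $|A|\le|B^c|$. Then $|B|\le2|B^c|$. The spectral estimate gives $e(A,B^c)\ge cpn|A|$, as needed.

The resulting $W$ is doubly stochastic and bounded by $C/\rho$. Let $|S|\le n$, and let $\delta$ be the Hamming distance from $S$ to a nearest union of communities. The inner edges give $W(\partial S)\ge c\delta$. If that union is a single community, the crossing edges give $W(\partial S)\ge c\sqrt{\rho n}-\delta$. Otherwise $\delta\ge|S|$. So $W(\partial S)\ge ch_\rho(|S|)$, and \eqref{eq:rescale} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Constants here may depend on $D$. The pattern is the Cayley graph of $\mathbb Z_L^D\times\mathbb Z_2$ with generators $(t,1)$, $\|t\|_\infty\le w$. Take uniform weights. We use the translation argument of \cite{CS}.

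The function $\delta(g)=|S\setminus(S+g)|$ is subadditive, and its average over the generators is $W(\partial S)$. Each $(t,0)$ with $\|t\|_\infty\le w$ is a sum of two generators in at least $2^{-D}d$ ways. Therefore $\delta\le ClW(\partial S)$ on the box $\{(t,\cdot):\|t\|_\infty\le lw\}$, for every integer $l\ge1$. Take the least $l$ for which this box has at least $2|S|$ elements. The average of $\delta$ over it is at least $|S|/2$. Hence
\[
W(\partial S)\ge c\min\{|S|,\ w|S|^{1-1/D}\}.
\]
Both lower bounds follow from \eqref{eq:rescale}. Always $R(\Omega)\le d$. When $D=1$, the boundary edges of a half circle are covered by $4w$ vertices, so they have weight at most $4w$ under any doubly stochastic weighting. G3 then gives $R(\Omega)\le Cw^2/n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:compute}]
For $\rho=1,2,4,\dots$, run the ellipsoid method on G1--G3. Given a candidate $W$ satisfying G1 and G2, test G3 on its connected components and on the sets $S_x$ of Theorem~\ref{thm:racke}. A violation gives a separating hyperplane.

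Suppose that there is no violation. Take any $S$ with $1\le|S|\le n$, and put $\xi=(1_S-|S|/2n)\,h_\rho(|S|)/|S|$. Then $|\xi(S_x)|\le h_\rho(|S_x|)\le2W(\partial S_x)$. So Theorem~\ref{thm:racke} routes $\xi$ with at most $CW_e\log n$ on each edge. This gives $h_\rho(|S|)/2\le\xi(S)\le CW(\partial S)\log n$, and hence $R(\Omega)\ge c\rho/\log^2n$ by \eqref{eq:rescale}. Each run therefore proves either this bound or $R(\Omega)\le\rho$.
\end{proof}

\end{document}
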